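# Sharp growth thresholds for trimmed U-statistics with resistant monotone kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trimmed $U$-statistics of $n$ i.i.d. real observations when the degree $m$ grows with $n$ and the trimming levels stay away from 0 and 1. The kernel is non-decreasing in each argument and ignores its $r$ smallest and $r$ largest arguments. The distribution is arbitrary. For every sequence $r$, we find the exact condition on $m$ under which a Stigler-type representation by three asymptotically normal variables holds for all such kernels. The condition is $n/m\gg(\log m/\log\log m)^{1/(2r+1)}$ for fixed $r$, it is $n/m\gg\log\log m$ for $\log\log m\le r\le\sqrt m$, and it is $m=o(n)$ for $r$ proportional to $m$. For uniformly bounded monotone kernels with variance bounded away from zero, we also show that the Hájek projection is always a valid $L^2$ approximation exactly when $n/m\gg(\log m/\log\log m)^{1/3}$.

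## 1. Introduction and statement of results

The limit law of the trimmed mean for an arbitrary distribution is due to Stigler [18]. It is a function of three normal variables, one for the Winsorized mean and one for each trimming point. Borovskikh and Weber [4] found the same structure when the kernel values of a non-degenerate $U$-statistic of fixed degree $m$ are trimmed, as proposed by Serfling [17]. Such a statistic is a robust aggregate of the estimates computed from all subsamples of size $m$, and it is then natural to let $m$ grow. We determine how fast it may grow for monotone kernels. The answer depends on the number of extreme arguments that the kernel discards.

Let $X_1,\dots,X_n$ be independent real random variables with distribution function $F$, and let $m\le n$. For an integer $0\le r<m/2$, let $\mathcal M(m,r)$ be the class of symmetric Borel functions of $m$ variables that are non-decreasing in each variable and depend only on the order statistics $x_{(r+1)},\dots,x_{(m-r)}$. Thus $\mathcal M(m,0)$ consists of all monotone symmetric kernels. For $h\in\mathcal M(m,r)$, let $H$ be the distribution function of $h(X_1,\dots,X_m)$, let $Q$ be its left-continuous inverse, and put

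$$H_n(y)=\binom nm^{-1}\sum_{i_1<\dots<i_m}I\{h(X_{i_1},\dots,X_{i_m})\le y\}.$$

We consider

$$L_n=\int_\alpha^\beta H_n^{-1}(t)\,dt,\qquad \theta=\int_\alpha^\beta Q(t)\,dt.$$

All of $F,h,m,r,\alpha,\beta$ may depend on $n$. We assume throughout that $\alpha\to\alpha_0$ and $\beta\to\beta_0$, with $0<\alpha_0<\beta_0<1$. If $\alpha$ and $\beta$ are multiples of $\binom nm^{-1}$, then $L_n/(\beta-\alpha)$ is the statistic $U_{\alpha\beta}$ of [4].

For a symmetric square-integrable kernel $f$, write $U(f)$ for its $U$-statistic and set

$$\rho=\frac mn,\qquad g(x)=Ef(x,X_2,\dots,X_m)-Ef,\qquad W=W(f)=mEg^2(X_1).$$

The Hájek projection $\hat U(f)=\rho\sum_{i\le n}g(X_i)$ has variance $s^2(f)=\rho W(f)$.

For $m=1$, the subsequential limit laws under vanishing trimming were described by Csörgő, Haeusler and Mason [5] and by Griffin and Pruitt [9]. Growing degrees were studied by Frees [8], DiCiccio and Romano [6], Peng, Coleman and Mentch [15], Minsker [13], and Minsker and Yao [14]. The standard sufficient condition for replacing $U(f)$ by its projection is the variance ratio condition

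$$\rho\operatorname{Var}f/W(f)\to0;\tag{1}$$

see [15] and [13, Theorem 3.1]. In [13], it is verified for the median of the subsample means. Condition (1) bounds the higher Hoeffding terms by the total variance. For monotone kernels, we bound them by the first term instead, and this gives limit theorems in ranges where (1) fails.

We may write $X_i=F^{-1}(V_i)$, with $V_i$ independent and uniform on $(0,1)$. Composition with $F^{-1}$ preserves $\mathcal M(m,r)$, so from now on kernels are functions on $(0,1)^m$. With $V=(V_1,\dots,V_m)$, we break ties by setting

$$\tilde h(v)=P\{h(V)<h(v)\}+P\{h(V)=h(v),\ V_{(r+1)}\le v_{(r+1)}\}.$$

Then $\tilde h\in\mathcal M(m,r)$, the variable $\tilde h(V)$ is uniform, and $h=Q(\tilde h)$ a.s. Let $f_t=I\{\tilde h>t\}$. For $\gamma=\alpha,\beta$, put

$$\xi_\gamma=Q(\gamma),\qquad s_\gamma=s(f_\gamma),\qquad \Psi_\gamma(x)=\int_\gamma^{\gamma+x}(Q(t)-\xi_\gamma)\,dt.$$

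Let $\bar h=\max\{\xi_\alpha,\min\{h,\xi_\beta\}\}$, $\tau_0=U(\bar h)-E\bar h$ and $s_0=s(\bar h)$. Let $\Sigma_n$ be the correlation matrix of $(\hat U(f_\alpha),\hat U(\bar h),\hat U(f_\beta))$. If $\xi_\alpha=\xi_\beta$, then $\tau_0=s_0=0$ and the middle coordinate is omitted. Apart from this case, the scales are positive by Lemma 2.4. Finally, define

$$T=\log\frac{16m}{r+1},\qquad \ell=\frac{\log T}{T},\qquad D(m,r)=\min_{j=0,\dots,r}\,(j+1)\,\ell^{-1/(2j+1)}.$$

**Theorem 1.1.** *Let $h\in\mathcal M(m,r)$, let $F$ be arbitrary, and suppose that*

$$\frac mn\,D(m,r)\to0.\tag{2}$$

*There are random variables $\tau_\alpha,\tau_\beta$ such that, with probability tending to one,*

$$L_n-\theta=\tau_0+\Psi_\beta(\tau_\beta)-\Psi_\alpha(\tau_\alpha),$$

*and such that, along every subsequence on which $\Sigma_n\to\Sigma$,*

$$(\tau_\alpha/s_\alpha,\ \tau_0/s_0,\ \tau_\beta/s_\beta)\xrightarrow{d}(Z_\alpha,Z_0,Z_\beta)\sim N(0,\Sigma).$$

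*Moreover, $H_n^{-1}(\gamma)=Q(\gamma+\tau_\gamma+o_P(s_\gamma))$ for $\gamma=\alpha,\beta$.*

**Corollary 1.2.** *Assume the conditions of Theorem 1.1.*

(i) *Let $a_n>0$. If $\Sigma_n\to\Sigma$, $s_0/a_n\to\sigma<\infty$ and $\Psi_\gamma(s_\gamma x)/a_n\to\psi_\gamma(x)<\infty$ for all $x$ and $\gamma=\alpha,\beta$, then*

$$(L_n-\theta)/a_n\xrightarrow{d}\sigma Z_0+\psi_\beta(Z_\beta)-\psi_\alpha(Z_\alpha).$$

(ii) *Suppose that $\xi_\alpha<\xi_\beta$ and that, for some $d_{n\gamma}\ge0$ and fixed $C,\delta>0$,*

$$d_{n\gamma}|t-\gamma|\le|Q(t)-\xi_\gamma|\le Cd_{n\gamma}|t-\gamma|,\qquad |t-\gamma|\le\delta,\quad\gamma=\alpha,\beta.\tag{3}$$

*Then $(L_n-\theta)/s_0\xrightarrow{d}N(0,1)$.*

For fixed $m,h,F$ and $a_n=m/\sqrt n$, the function $\psi_\gamma$ is a multiple of $(Q(\gamma+)-Q(\gamma))\max\{x,0\}$. This is the limit law of [4], whose fixed-degree theorem does not require monotonicity.

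Condition (2) is necessary for every choice of the sequences $m$ and $r$.

**Theorem 1.3.** *If (2) fails, there are $\{0,1\}$-valued kernels $h\in\mathcal M(m,r)$, satisfying $\xi_\alpha<\xi_\beta$ and (3) for large $n$, such that neither $L_n$ nor $\tau_0$ converges to $N(0,1)$ under any centering and norming.*

As $m\to\infty$, the threshold has the following orders, where $\eta>0$ is fixed.

| Arguments ignored at each end | Order of $D(m,r)$ |
|---|---|
| $r$ fixed | $(\log m/\log\log m)^{1/(2r+1)}$ |
| $\log\log m\le r\le m^{1-\eta}$ | $\log\log m$ |
| $r\ge\eta m$ | $1$ |

Lemma 2.4 and the proof of Theorem 1.3 show that the smallest value of $W$ for balanced indicator kernels in $\mathcal M(m,r)$ is of order $\ell$. Hence (1) covers the whole class only if $\rho/\ell\to0$. This agrees with (2) when $r=0$. It is strictly more restrictive whenever $r\ge1$ and $r=o(m)$.

The underlying results for bounded kernels are as follows.

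**Theorem 1.4.** *Let $f\in\mathcal M(m,0)$ take values in $[0,1]$.*

(i) *With an absolute constant $C$,*

$$E\big(U(f)-Ef-\hat U(f)\big)^2\le C\rho^2\big(W^{2/3}+\rho^2\big).$$

(ii) *The left side is $o(s^2(f))$ for every sequence of such kernels with $\liminf\operatorname{Var}f>0$ if and only if*

$$\frac mn\left(\frac{\log 16m}{\log\log 16m}\right)^{1/3}\to0.$$

(iii) *If $f\in\mathcal M(m,r)$, $W>0$ and $\rho\min_{0\le j\le r}(j+1)W^{-1/(2j+1)}\to0$, then $(U(f)-Ef)/s(f)\xrightarrow{d}N(0,1)$.*

**Example.** For non-decreasing functions $\varphi_k$, the kernels

$$\sum_{r<k\le m-r}\varphi_k(x_{(k)}),\qquad \max_{r<k\le m-r}\varphi_k(x_{(k)})$$

belong to $\mathcal M(m,r)$. The first family contains the trimmed and Winsorized means. The second contains the maximum kernel of [4] and the kernels used for Theorem 1.3.

Take $m\ge3$, $t=\lambda/m$ and $f=I\{v_{(m-1)}>1-t\}$. The first and second order Hoeffding parts of $f$ have variances

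$$m(m-1)^2t^3(1-t)^{2m-3},\qquad \binom m2t^2(1-t)^{2m-4}\big(1-(m-1)t\big)^2.$$

These are of orders $\lambda^3$ and $\lambda^2$ as $\lambda\to0$. So the exponent $2/3$ in Theorem 1.4(i) cannot be increased.

Several ideas below come from the analysis of Boolean functions. Lemma 2.2 is an analogue of Talagrand's level-two inequality [19] and uses his device of splitting the variables; see also Benjamini, Kalai and Schramm [2]. Its iteration along a martingale, and the interpolation in Lemma 2.4, follow ideas of Eldan and Gross [7]. Lemma 2.4 is a bound of Kahn–Kalai–Linial type [11], and the event $A$ in the proof of Theorem 1.3 is modelled on the tribes of Ben-Or and Linial [1].

## 2. Proofs

Unless stated otherwise, $c$ and $C$ are positive absolute constants. All unmarked norms are $L^2$ or Hilbert space norms.

Let $W_k$ be the variance of the part of order $k$ in the Hoeffding decomposition of $f$. Thus $W_1=W$ and $\sum_kW_k=\operatorname{Var}f$. Put $\Lambda(x)=\sum_{k\ge1}x^kW_k$. The part of order $k$ of $U(f)$ has variance $W_k\binom mk/\binom nk$; see [10]. Hence

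$$\operatorname{Var}U(f)\le\Lambda(\rho),\qquad \|U(f)-Ef-\hat U(f)\|^2\le\sum_{k\ge2}\rho^kW_k,\qquad s(f)\le\|U(f)\|.\tag{4}$$

For $m\ge2$, write

$$f^{(2)}(x,y)=Ef(x,y,V_3,\dots,V_m)-Ef,\qquad \phi(x,y)=f^{(2)}(x,y)-g(x)-g(y).$$

For $0<u\le1/2$, call $f$ *$u$-flat* if it is unchanged when an argument moves within $(0,u)$ or within $(1-u,1)$. A monotone $u$-flat kernel satisfies

$$u\|g\|_\infty^2\le\|g\|^2.\tag{5}$$

To *clip $f$ at $u$* means to replace each argument by the nearest point of $[u,1-u]$. This preserves monotonicity and produces a $u$-flat kernel.

**Lemma 2.1.** *Let $q,\kappa\ge1$, let $R\ge0$ be a random variable, and let $a\ge ER+e^{-q\kappa}\|R\|$.*

(a) *For $Y\ge0$, we have $ERY\le a(2q\kappa+\log Ee^Y)$.*

(b) *Let $S$ be a finite sum of independent centered variables $\eta_i$ in a separable Hilbert space, with norms a.s. at most $B$. If $B\ge4ae^\kappa$ and $\sum E\|\eta_i\|^2\le v\le2E(R\|S\|)$, then $v\le12qaB$.*

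**Proof.** Put $x=2q\kappa+\log Ee^Y\ge1$. Since $y_+^2\le e^y$, we have $E(Y-x)_+^2\le e^{-2q\kappa}$. Thus $ERY\le xER+e^{-q\kappa}\|R\|\le ax$.

For (b), the inequality of Pinelis and Sakhanenko [16] states that

$$E\cosh(t\|S\|)\le\prod_iE\big(e^{t\|\eta_i\|}-t\|\eta_i\|\big),\qquad t>0.$$

It gives $\log Ee^{\kappa\|S\|/B}\le\log2+ve^\kappa/B^2$. By (a),

$$v\le\frac{2aB}{\kappa}\Big(2q\kappa+\log2+\frac{ve^\kappa}{B^2}\Big)\le6qaB+\frac v2.\qquad\square$$

The next lemma is the main estimate.

**Lemma 2.2.** *There is an absolute constant $C_0\ge1$ such that the following hold for $m\ge2$ and all $f\in\mathcal M(m,0)$ with values in $[0,1]$.*

(a) *If $q\ge1$, $0<\lambda\le q/e$ and $f$ is $2\lambda/m$-flat, then*

$$m^2\|\phi\|^2\le C_0\frac{q^2}{\lambda}\big(W+(\lambda/q)^{2q}\big).$$

(b) *If $0<\lambda\le1/2$, then $m^2\|\phi\|^2\le C_0\lambda^{-1}(W+\lambda^3)$.*

**Proof.** Put $d(x)=\min\{x,1-x\}$. We first show, without flatness, that for $q\ge1$ and $0<\lambda\le q/e$,

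$$m^2\iint_{d(x),\,d(y)\ge\lambda/m}\phi^2\le C\frac{q^2}{\lambda}\big(W+(\lambda/q)^{2q}\big).\tag{6}$$

Let $u$ range over the numbers $2^i\lambda/m\le1/2$, $i\ge0$. For a centered non-decreasing function $g$, set

$$\omega_u(g)=\frac1u\int_{1-u}^1g-\frac1u\int_0^ug.$$

This is linear in $g$ and non-increasing in $u$. It bounds the absolute values of both averages, and it bounds $|g|$ on $[u,1-u]$. Hardy's inequality gives $\sum_uu\,\omega_u(g)^2\le C\|g\|^2$.

Let $Z$ consist of the last $l=\lfloor m/2\rfloor\ge m/3$ arguments of $f$, and put

$$g_Z(x)=E(f\mid V_1=x,Z)-E(f\mid Z).$$

This function is centered and non-decreasing. Moreover,

$$(m-l)\|g_Z\|^2\le\tfrac14,\qquad Eg_Z=g,\qquad E(g_Z(x)\mid Z_i=y)=g(x)+\phi(x,y).\tag{7}$$

Define

$$\kappa=\log(q/\lambda),\qquad R_u=\sqrt{mu}\,\omega_u(g_Z),\qquad a_u=ER_u+e^{-q\kappa}\|R_u\|.$$

Applying the Hardy bound to $g$ and to $g_Z$ yields

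$$\sum_ua_u^2\le C\big(W+(\lambda/q)^{2q}\big).\tag{8}$$

**A pointwise bound.** On $[u,1-u]^2$, the monotone function $f^{(2)}$ lies between its averages over $(0,u)^2$ and $(1-u,1)^2$. Let $N=\#\{i:Z_i<u\}$. By (7), the first average equals

$$\frac1u\int_0^ug+E\Big(\frac{N}{lu}\cdot\frac1u\int_0^ug_Z\Big).$$

Lemma 2.1(a), with $Y=\kappa N$, gives

$$\frac{ER_uN}{lu}\le a_u\Big(\frac{2q}{lu}+e^\kappa\Big)\le7a_ue^\kappa,$$

because $lu\ge\lambda/3$. The second average is treated in the same way. Since $\omega_u(g)\le a_u/\sqrt{mu}$, we obtain

$$|\phi(x,y)|\le10a_ue^\kappa/\sqrt{mu},\qquad x,y\in[u,1-u].\tag{9}$$

**An integral bound.** Let $J_u=\{x:u\le d(x)<2u\}$, a set of measure at most $2u$. In the Hilbert space $L^2(J_u)$, put

$$\chi(y)=\sqrt m\,\phi(\cdot,y)I\{d(y)\ge u\},\qquad \eta_i=\chi(Z_i)-E\chi(Z_i),\qquad S=\sum_{i\le l}\eta_i.$$

By (9), the norm of $\eta_i$ is at most $B=30a_ue^\kappa$. Using (7) and $\int\phi(x,y)\,dy=0$, we find

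$$v_u:=lm\int_{J_u}\int_u^{1-u}\phi^2\,dy\,dx=E\langle\sqrt m\,g_Z,S\rangle\le\sqrt2\,E(R_u\|S\|).$$

Also $\sum E\|\eta_i\|^2\le v_u$. Lemma 2.1(b) therefore gives $v_u\le360a_u^2q^2/\lambda$. The sets $J_u\times[u,1-u]$ cover $\{\lambda/m\le d(x)\le d(y)\}$, so symmetry and (8) prove (6).

If $f$ is $2\lambda/m$-flat, then $\|\phi\|^2$ is at most four times the integral in (6). This proves (a).

For (b), use (6) with $q=2$. To treat the remaining region, observe that $\phi(x,\cdot)$ is the first projection of

$$\Delta_x=f(x,V_2,\dots,V_m)-\int_0^1f(x',V_2,\dots,V_m)\,dx'.$$

Bessel's inequality, $|\Delta_x|\le1$ and monotonicity give

$$(m-1)\int\phi^2(x,y)\,dy\le E|\Delta_x|\le\int|g(x)-g(x')|\,dx'\le|g(x)|+\|g\|.$$

Thus the region $d(x)<\lambda/m$ contributes at most $C\sqrt{\lambda W}\le C(W+\lambda^3)/\lambda$ to $m^2\|\phi\|^2$. The same holds for $d(y)<\lambda/m$. $\square$

**Lemma 2.3.** *In case (a) of Lemma 2.2, put $\Gamma=C_0q^2/\lambda$ and $b=(\lambda/q)^{2q}$. In case (b), put $\Gamma=C_0/\lambda$ and $b=\lambda^3$. In either case, and also for $m=1$,*

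$$\Lambda'(x)\le2(W+b)e^{4x\Gamma}\qquad\text{if }0\le x(1+\Gamma/m)\le1/100,\tag{10}$$

$$\|U(f)-Ef-\hat U(f)\|^2\le C\rho^2\Gamma(W+b)\qquad\text{if }\rho\Gamma\le1/200.\tag{11}$$

**Proof.** Fixing $V_1,\dots,V_t$ leaves a monotone symmetric kernel of degree $m-t$, which inherits any flatness of $f$. Denote its first two projections by $g_t$ and $\phi_t$. Put

$$\zeta_t=\operatorname{Var}E(f\mid V_1,\dots,V_t),\qquad w_t=m(\zeta_{t+1}-\zeta_t)=mE\|g_t\|^2.$$

Then $w_0=W$ and $w_{t+1}-w_t=mE\|\phi_t\|^2$. Apply Lemma 2.2 to the conditional kernel, with $\lambda(m-t)/m$ in place of $\lambda$. This gives

$$w_{t+1}+b\le\Big(1+\frac{\Gamma m}{(m-t)^2}\Big)(w_t+b),\qquad t\le m-2.$$

Hence $w_t/(W+b)\le(1+4\Gamma/m)^t$ for $t\le m/2$. For all $t\le m-1$, the same ratio is at most $(e^2(1+\Gamma/m))^t$, because $m(m-1)\cdots(m-t+1)\ge(m/e)^t$.

Now $\Lambda(x)$ is the mean of $\zeta_t$ for $t\sim\operatorname{Bin}(m,x)$. So $\Lambda'(x)$ is the mean of $w_t$ for $t\sim\operatorname{Bin}(m-1,x)$. The values $t\le m/2$ contribute at most $(W+b)e^{4x\Gamma}$. A value $t>m/2$ has probability at most $(2ex)^t$, so these values contribute at most

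$$(W+b)\sum_{t\ge1}\big(2e^3x(1+\Gamma/m)\big)^t\le W+b.$$

This proves (10). For (11), take $x=1/(200\Gamma)\ge\rho$ and use (4) with $\sum_{k\ge2}\rho^kW_k\le\rho^2\Lambda'(x)/x$. $\square$

**Lemma 2.4.** *If $f\in\mathcal M(m,r)$ takes values in $[0,1]$ and $\operatorname{Var}f\ge\delta>0$, then $W\ge c_\delta\ell$, where $c_\delta>0$ depends only on $\delta$.*

**Proof.** For bounded centered non-decreasing $g$, Minkowski's inequality and integration by parts give

$$\|g\|\le A(g):=\int\sqrt{x(1-x)}\,dg(x)=\int_0^1g(x)\frac{2x-1}{2\sqrt{x(1-x)}}\,dx.$$

In the notation of the preceding proof, $\|g_t\|\le1/(2\sqrt{m-t})$ and $EA(g_t)=A(g)$. Therefore $\zeta_m-\zeta_t\le A(g)\sqrt{m-t}$. Binomial averaging yields

$$\operatorname{Var}f-\Lambda(x)\le A(g)\sqrt{m(1-x)},\qquad0\le x\le1.\tag{12}$$

In particular, $W>0$. Put $q=\log(1/W)$. We may assume that $q$ exceeds a large constant depending on $\delta$.

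Splitting the integral at $d(x)=u\le1/4$ shows that

$$mA(g)^2\le C\big(mu\|g\|_\infty^2+W\log(1/u)\big).\tag{13}$$

If $r+1\le q$, take $u=W/m$. Since $\log m\le T+q$, the right side of (13) is at most $CW(T+q)$.

If $r+1>q$, clip $f$ at $u=(r+1)/(e^2m)$, obtaining $f^*$. The two kernels differ only if a tail interval contains at least $r+1$ arguments. Thus $\|f-f^*\|^2\le2e^{-(r+1)}\le2W$ and $W(f^*)\le6W$. By (5), the right side of (13) for $f^*$ is at most $CWT$.

The square roots of $\Lambda(x)$ and of $\operatorname{Var}f-\Lambda(x)$ are seminorms in $f$, bounded by $\|f\|$. So in both cases (12) gives

$$\delta-\Lambda(x)\le C\sqrt{W(T+q)(1-x)}+4W.\tag{14}$$

Taking $x=0$ shows that $q\le T$, since $q$ is large. In particular, $m\ge e^q/16$.

Next let $\lambda=q/e$. Form $f^\circ$ by averaging $f$ over independent uniform relocations, within their own tail interval, of all arguments in $(0,2\lambda/m)$ or $(1-2\lambda/m,1)$. This kernel is symmetric, monotone and $2\lambda/m$-flat. Its first projection is a conditional expectation of $g$, so $W(f^\circ)\le W$. The conditional Efron–Stein inequality, boundedness and monotonicity give

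$$\|f-f^\circ\|^2\le m\int_{d(x)<2\lambda/m}|g|\le2\sqrt{\lambda W}.$$

Apply (10) to $f^\circ$, with $\Gamma=C_0eq$ and $b=W^2$. For a small absolute constant $x_0>0$, it follows that

$$\Lambda(x_0)\le C\sqrt{qW}\le W^{1/3}.$$

By Hölder's inequality, $\Lambda(x_0^t)\le e^{-tq/3}$ for $0<t\le1$. Insert $x=x_0^t$ and $t=3\log(4/\delta)/q$ in (14). We obtain $W\ge c_\delta q/T$. Finally, either $q\ge\frac12\log T$, or $W>T^{-1/2}\ge\ell$. $\square$

**Lemma 2.5.** *Let the integers $1\le q\le r+1$ and the numbers $0<w\le1$ satisfy*

$$\varepsilon:=\rho\,q\,w^{-1/(2q-1)}\to0.$$

*Let $f\in\mathcal M(m,r)$ take values in $[0,1]$, with $W(f)\ge w$.*

(a) *We have $\|U(f)-Ef-\hat U(f)\|=o(s(f))$. Also, $\hat U(f)/s(f)$ differs by $o(1)$ in $L^2$ from a sum $\sum_{i\le n}\eta_n(V_i)$ with centered summands and $\|\eta_n\|_\infty\to0$.*

(b) *If $f'$ is another such kernel and $E|f-f'|=O(s(f))$, then $s(f-f')=o(s(f))$.*

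**Proof.** Put $\nu=w^{1/(2q-1)}$ and $\lambda=\varepsilon^{3/4}q\nu$. Then

$$\rho q^2/\lambda=\varepsilon^{1/4},\qquad \rho w=\varepsilon\nu^{2q}/q,\qquad(\lambda/q)^{2q}\le w$$

for large $n$. Clip $f$ at $2\lambda/m$ to obtain $f^*$, with first projection $g^*$.

Since $q\le r+1$, the difference $|f-f^*|$ is at most the number of $q$-sets of arguments lying in a single tail interval. Let $N$ be the number of all $n$ observations in one such interval. Its contribution to $U(|f-f^*|)$ is at most $\rho^q\binom Nq\le(e\rho N/q)^q$.

For a binomial variable, $EN^k\le(EN)E(N+1)^{k-1}$. Induction gives $\|N\|_k\le EN+k$, and so $\|N\|_{2q}\le4\lambda/\rho$. Consequently,

$$\|U(|f-f^*|)\|\le2(4e\lambda/q)^q\le C\varepsilon^{1/4}\sqrt{\rho w}.\tag{15}$$

By (4), $s(f-f^*)=o(s(f))$. By (11) and (5),

$$\|U(f^*)-Ef^*-\hat U(f^*)\|^2\le C\varepsilon^{1/4}s^2(f),\qquad \rho^2\|g^*\|_\infty^2\le\frac{\rho}{2\lambda}s^2(f^*)=o(s^2(f)).$$

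This proves (a).

For (b), let $\bar s=\max\{s(f),s(f')\}$ and suppose that $E|f-f'|\le K\bar s$. Let $\psi$ be the first projection of $f^*-f'^*$, and put

$$R=|f^*-f'^*|,\qquad S=\sum_{i\le m}\psi(V_i),\qquad v=m\|\psi\|^2=E\big((f^*-f'^*)S\big).$$

By (15) and (5), Lemma 2.1(b) applies for large $n$ with

$$\kappa=\log(q/\lambda),\qquad a=(K+1)\bar s,\qquad B=2\bar s/\sqrt{\lambda\rho}.$$

Indeed, $ae^\kappa/B=(K+1)\varepsilon^{1/8}/2\to0$. It gives

$$s^2(f^*-f'^*)=\rho v\le24(K+1)\varepsilon^{1/8}\bar s^2.$$

Hence $s(f-f')=o(\bar s)$, which also forces $\bar s\sim s(f)$. $\square$

**Proof of Theorem 1.1.** The kernels $f_t$, for $t$ near $\alpha$ or $\beta$, have variances bounded away from zero. If $\xi_\alpha<\xi_\beta$, the kernel $(\bar h-\xi_\alpha)/(\xi_\beta-\xi_\alpha)$ has variance at least $\alpha(1-\beta)$. By Lemma 2.4 and (2), Lemma 2.5 applies to all of them, with $w$ a constant multiple of $\ell$.

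Let $G_n(t)=1-U(f_t)$, so that $H_n=G_n\circ H$ a.s. Put $\hat\tau_\gamma=\gamma-G_n(\gamma)$. Lemma 2.5(a) and Lindeberg's theorem give the asserted joint convergence with $\hat\tau_\gamma$ in place of $\tau_\gamma$.

Note that $s_\gamma\le\sqrt\rho\to0$. For each fixed $x$, both parts of Lemma 2.5 give

$$G_n(\gamma+xs_\gamma)=\gamma+xs_\gamma-\hat\tau_\gamma+o_P(s_\gamma).\tag{16}$$

As $G_n$ is monotone, (16) is uniform for bounded $x$. Therefore $G_n^{-1}(\gamma)=\gamma+\hat\tau_\gamma+o_P(s_\gamma)$, while $H_n^{-1}=Q\circ G_n^{-1}$.

Integration by parts gives

$$L_n-\theta=\int_{\xi_\alpha}^{\xi_\beta}(H-H_n)\,dy+R_\beta-R_\alpha,$$

where the integral equals $\tau_0$ and

$$R_\gamma=\int_{\xi_\gamma}^\infty(\gamma-H_n)_+\,dy+\int_{-\infty}^{\xi_\gamma}(H_n-\gamma)_+\,dy.$$

Replacing $H_n$ by $H-x$ in the last expression gives $\Psi_\gamma(x)$.

Choose $K\to\infty$ and $\eta\to0$ sufficiently slowly. By (16) and the normal limit of $\hat\tau_\gamma/s_\gamma$, with probability tending to one,

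$$\sup_{|t-\gamma|\le Ks_\gamma}|G_n(t)-t+\hat\tau_\gamma|\le\eta s_\gamma,\qquad \eta s_\gamma<|\hat\tau_\gamma|<(K-\eta)s_\gamma.$$

Suppose that $\hat\tau_\gamma>0$ on this event. Then the second integral in $R_\gamma$ vanishes. For every $t\ge\gamma$,

$$(\gamma+\hat\tau_\gamma-\eta s_\gamma-t)_+\le(\gamma-G_n(t))_+\le(\gamma+\hat\tau_\gamma+\eta s_\gamma-t)_+,$$

all three terms being zero beyond $\gamma+Ks_\gamma$. Thus $R_\gamma$ lies between the two values $\Psi_\gamma(\hat\tau_\gamma\pm\eta s_\gamma)$. The case $\hat\tau_\gamma<0$ is symmetric.

By continuity, $R_\gamma=\Psi_\gamma(\tau_\gamma)$ for some $\tau_\gamma$ within $\eta s_\gamma$ of $\hat\tau_\gamma$. Take the smallest such value, and put $\tau_\gamma=\hat\tau_\gamma$ off the event. $\square$

**Proof of Corollary 1.2.** Pointwise convergence of convex functions to a finite limit is locally uniform. This gives (i).

For (ii), write $\bar h=\xi_\alpha+\int_{[\alpha,\beta)}f_t\,dQ(t)$. The projections $\hat U(f_t)$ are non-negatively correlated, since their first projection functions are non-decreasing. By Lemma 2.5(b),

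$$E\hat U(f_t)\hat U(f_\gamma)=(1+o(1))s_\gamma^2$$

uniformly for $|t-\gamma|\le Ks_\gamma$, for any fixed $K$. Integrate over the part of this interval in $[\alpha,\beta)$. The Cauchy–Schwarz inequality and (3) give

$$s_0\ge(1-o(1))Kd_{n\gamma}s_\gamma^2.$$

On the other hand, $0\le\Psi_\gamma(xs_\gamma)\le Cx^2d_{n\gamma}s_\gamma^2$. As $K$ is arbitrary, $\Psi_\gamma(xs_\gamma)=o(s_0)$. Now apply (i) along subsequences. $\square$

**Proof of Theorem 1.3.** Put $\gamma=(\alpha_0+\beta_0)/2$. We construct indicator kernels with $H(0)\to\gamma$. For large $n$, they satisfy $\bar h=h$ and (3), with $d_{n\alpha}=d_{n\beta}=0$. Also,

$$L_n=\beta-\max\{\alpha,\min\{1-U(h),\beta\}\}.\tag{17}$$

It suffices to work along a subsequence on which $\rho$ converges and $\rho D(m,r)\ge\varepsilon_0>0$.

Suppose first that $\lim\rho>0$. Take $h=I\{v_{(\lceil m/2\rceil)}>t\}$ with $H(0)=\gamma$. Lemma 2.4, applied with $\lceil m/2\rceil-1$ in place of $r$, shows that $\operatorname{Var}U(h)$ stays away from zero. Every subsequential limit of $1-U(h)$ is therefore bounded and has mass on both sides of its mean $\gamma$. By (17) and convergence of types, neither $U(h)$ nor $L_n$ is asymptotically normal.

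From now on $\rho\to0$. Since $D(m,r)\le T$, we have $T\to\infty$ and $1/\rho\le T/\varepsilon_0$. Constants other than $c_1$ below may depend on $\gamma$ and $\varepsilon_0$. As $\operatorname{Var}U(h)\le\rho$, (17) gives $L_n=\beta-1+U(h)$ with probability tending to one. So only $U(h)$ needs to be studied.

**A balanced event with a small projection.** Let $J=\lfloor T/4\rfloor$, and define $z$ by $J(1-\Phi(z))=\log(1/\gamma)$, where $\Phi$ is the standard normal distribution function. For $1\le i\le J$, put

$$t_i=\frac1{1+4^i},\qquad\sigma_i^2=mt_i(1-t_i),\qquad k_i=\lfloor mt_i-z\sigma_i\rfloor,$$

and let

$$A=\bigcup_{i\le J}\{v_{(k_i+1)}>t_i\}.$$

We have $z^2\sim2\log J$ and $\sigma_i^2\ge cm^{0.65}(r+1)^{0.35}$. Hence $r+1\le k_i+1\le m-r$ and $t_J>(r+1)/m$ for large $n$.

By [12], the centered counts $\#\{j\le m:V_j\le t\}-mt$ can be coupled with $\sqrt m$ times a Brownian bridge, with uniform error $O_P(\log m)$. The standardized counts at the $t_i$ are thus uniformly within $o_P(1/z)$ of a stationary standard Gaussian sequence with correlations $2^{-|i-j|}$. By Berman's theorem [3], its maximum has the same limit law as for independent variables. It follows that $P(A^c)\to\gamma$.

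For a number $0<\lambda\le r+1$ to be chosen, let

$$t=\lambda/m,\qquad B=\{v_{(m-r)}>1-t\},\qquad h=I_{A\cup B}\in\mathcal M(m,r).$$

Put $p(u)=P\{\operatorname{Bin}(m-1,u/m)=r\}$ and $w=\lambda p(\lambda)^2$.

The first projection of $h$ is a step function. Its jump at $1-t$ is at most $p(\lambda)$. By the de Moivre–Laplace local theorem, its jump at $t_i$ is at most

$$P\{\operatorname{Bin}(m-1,t_i)=k_i\}\le Cz/(J\sigma_i).$$

Therefore

$$W(h)\le C\frac{z^2}{J^2}\sum_{i,j\le J}2^{-|i-j|}+2w\le C(\ell+w).\tag{18}$$

Set $Y=(U(h)-Eh)/\sqrt{\rho w}$. We shall show that $\|Y\|\le C$ and that, for arbitrarily large fixed $K$ and all large $n$, there is a probability density $\Pi$ of the sample with

$$E\Pi Y\ge K,\qquad\|\Pi\|_{9/4}\le\exp(CK^{9/5}).\tag{19}$$

Hölder's inequality then gives

$$K/2\le\|\Pi\|_{9/4}\,\|Y\|\,P\{Y>K/2\}^{1/18}.$$

Thus $Y$ is tight, and each subsequential limit has mass at least $\exp(-CK^{9/5})$ on $[K/2,\infty)$. Such a limit is neither degenerate nor normal, and convergence of types proves the theorem.

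**The case $r=0$.** Take $\lambda=\rho$. Then $P(B)\to0$ and $w\sim\rho\ge\varepsilon_0\ell$. By (4) and (18), $\|Y\|\le C$. Let $N$ count all observations above $1-t=1-1/n$, and let $\gamma'=P(A^c\mid B^c)\to\gamma$. We have

$$1-E(U(h)\mid N=j)=\gamma'\binom{n-j}m\Big/\binom nm,\qquad1-Eh=\gamma'(1-1/n)^m.$$

For $\Pi=I\{N=j\}/P\{N=j\}$, it follows that $E\Pi Y\to\gamma(j-1)$. Also $\Pi\le3\,j!$ for large $n$. This gives (19).

**The case $r\ge1$: the variance.** Let $M=\varepsilon/\rho\to\infty$, with a constant $\varepsilon>0$ fixed below. Choose $\lambda\in(0,r)$ such that

$$(r-\lambda)^2=M\lambda.$$

Then $r-\lambda\ge1/2$ for large $n$, and $P(B)\le1/M$ by Chebyshev's inequality. Put $j=\min\{r,\lfloor M\rfloor\}$. For an absolute constant $0<c_1\le1/12$,

$$\lambda\ge j^2/(3M),\qquad w\ge(c_1j/M)^{2j+1}.\tag{20}$$

To see this, suppose first that $M\ge r$. Then $r^2/(3M)\le\lambda\le0.39r$ and

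$$p(\lambda)\ge\big((m-1)t/r\big)^r(1-t)^m\ge\big(\lambda/(2er)\big)^r.$$

If $M<r$, then $\lambda\ge0.38r$, and Stirling's formula gives $p(\lambda)\ge cr^{-1/2}e^{-CM}$ with absolute constants. In both cases (20) follows.

Take $\varepsilon=c_1\varepsilon_0/2$. Since $\varepsilon_0\le\rho D(m,r)\le2\rho j\ell^{-1/(2j+1)}$, (20) gives $w\ge\ell$. Thus $W(h)\le Cw$ by (18).

Apply case (a) of Lemma 2.3 with $q=j+1$ and with $\lambda_1=c_1qj/M$ in place of $\lambda$. The kernel is $\lambda/m$-flat, and $2\lambda_1\le\lambda$ by (20). Moreover, $b\le w$ and $\Gamma\le CM$. Hence $\rho\Gamma\le C$ and $\rho(1+\Gamma/m)\to0$. By (4) and (10),

$$\operatorname{Var}U(h)\le\rho\Lambda'(\rho)\le C\rho w.$$

**The case $r\ge1$: the density.** Call a point *high* if it exceeds $1-t$. We first check that

$$P(A^c\mid\text{exactly }r+1\text{ arguments are high})\to\gamma.\tag{21}$$

The conditioned and unconditioned samples of size $m$ can be coupled so that the expected number of changed points is at most

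$$\sqrt\lambda+r-\lambda+1\le C\sqrt{(r+1)T}.$$

Each change affects the count at $t_i$ with probability at most $2t_i$. The expected sum of the changes in the standardized counts is therefore at most $C\sqrt{(r+1)T/m}=o(1/z)$. The Gaussian approximation above gives (21).

Let $P_u$ put mass $u/m$ uniformly on $(1-t,1)$ and the remaining mass uniformly on $(0,1-t)$. Differentiation in $u$ gives the expected increase of $h$ when one argument is made high. This increase is non-negative. It equals one if exactly $r$ other arguments are high and $A$ fails after the change. By (21),

$$\frac d{du}\int h\,dP_u^m\ge\frac\gamma2\,p(u).$$

Fix $x\ge1$, put $\lambda_y=\lambda+y\sqrt{\rho\lambda}$, and let $\Pi$ be the density of $P_{\lambda_x}^n$. We have $\lambda_x-\lambda=x\rho(r-\lambda)/\sqrt\varepsilon=o(r-\lambda)$. Thus, on $[\lambda,\lambda_x]$,

$$(\log p)'(u)\ge r/u-1\ge(r-\lambda)/(2u).$$

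For $0\le y\le x$, it follows that

$$\frac{p(\lambda_y)}{p(\lambda)}\ge\Big(1+\frac{y\sqrt\varepsilon}{r-\lambda}\Big)^{(r-\lambda)/2}\ge(1+2y\sqrt\varepsilon)^{1/4}.$$

Integration gives

$$E\Pi Y\ge cx^{5/4}.\tag{22}$$

The density of $P_{\lambda_x}$ on the high interval is $1+x/\sqrt{nt}$, and $nt=(r-\lambda)^2/\varepsilon\ge1/(4\varepsilon)$. Apply

$$(1+y)^{9/4}\le1+\tfrac94y+C(y^2+|y|^{9/4}),\qquad y\ge-1,$$

to each factor of $\Pi$. This yields $\log E\Pi^{9/4}\le Cx^{9/4}$. Together with (22), it proves (19). $\square$

**Proof of Theorem 1.4.** For (i), put $\lambda=\max\{W^{1/3},200C_0\rho\}$. If $\lambda\le1/2$, use (11) in case (b). Otherwise, the bound $\rho^2$ from (4) suffices. Part (iii) follows from Lemma 2.5(a), with $w=W$, and Lindeberg's theorem.

By (i), the ratio of the squared error to $s^2(f)$ is at most $C(\rho W^{-1/3}+\rho^3/W)$. Lemma 2.4 now gives sufficiency in (ii).

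If the condition in (ii) fails, then $m\to\infty$ and $\rho D(m,1)$ stays away from zero along a subsequence. Use the kernels of the preceding proof with $r=1$.

If $\lim\rho>0$, then $\hat U(h)$ is an affine function of a binomial variable whose variance tends to infinity. It is asymptotically normal, whereas $U(h)$ is not. So the approximation fails.

If $\rho\to0$, the density of $P_{\lambda_x}$ is within $x\sqrt{2/n}$ of 1 in $L^2$. Hence

$$E\Pi\hat U(h)\le x\sqrt{2\rho W(h)}\le Cx\sqrt{\rho w}.$$

For a large fixed $x$, (22) and the Cauchy–Schwarz inequality give

$$\|U(h)-Eh-\hat U(h)\|\ge\frac{cx^{5/4}-Cx}{\|\Pi\|}\sqrt{\rho w}\ge c's(h),$$

with $c'>0$ independent of $n$. This proves necessity. $\square$
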